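\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\osc}{osc}
\newcommand{\one}{\mathbf{1}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}
\title{Private Variable-Length Coding with a Deterministic Encoder}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A private compression problem is considered in which useful data $Y$ is encoded losslessly with a prefix-free code and a uniform shared key, and the codeword may leak at most $\epsilon$ bits about private data $X$. The known two-part codes give the encoder unlimited private randomness. We ask how long the key must be when the encoder is deterministic. Alphabets are finite and the codeword length is averaged over the key.

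For almost every source, a deterministic encoder with zero leakage cannot improve on a one-time pad for $Y$ in key size or in length. With non-zero leakage, every length above the randomized zero-leakage optimum can be reached. For almost every positive $P_{XY}$ with $|\cX|<|\cY|$, and every target length strictly between that optimum and the one-time-pad length, the shortest key has
$\frac{|\cX|-1}{2(|\cY|-1)}\log\frac1\epsilon+O(\log\log\frac1\epsilon)$
bits as $\epsilon\to0$. For almost every source with any given support, the coefficient is a step function of the target length, and we determine it between the finitely many step locations. On smaller ranges of lengths, the results extend to encoders that observe $X$ and to a length constraint for each key.
\end{abstract}

\section{Introduction}
In this paper, an encoder describes a random variable (RV) $Y$ to a decoder by a variable-length codeword $C$. The two share a uniform secret key $W$ of size $M$. An adversary who sees $C$ should learn at most $\epsilon$ bits about a private RV $X$ that is correlated with $Y$. This is the problem of Zamani, Oechtering and Skoglund \cite{zos}.

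In \cite{zos}, the encoder is defined as a mapping of $Y$ and $W$. The codes constructed there use a further resource, since they draw an auxiliary RV from a real-valued conditional distribution given $(X,Y)$. We ask what happens when the encoder really is a mapping, so that the key is its only randomness. Can it still compress privately, and how much key does it need?

Private compression has been studied under several constraints. In \cite{shannon}, it is shown that hiding all of $Y$ requires $M\ge|\cY|$. In \cite{sbp}, only $X$ is hidden, and a two-part code based on the Functional Representation Lemma attains zero leakage with $M=|\cX|$ and average length at most
\begin{align}\label{eq:twopart}
\sum_{x}H(Y|X=x)+1+\lceil\log|\cX|\rceil .
\end{align}
Different secrecy measures are compared in \cite{sp}. In \cite{zos}, the two-part code is extended to non-zero leakage, and the key is shortened when $\epsilon$ exceeds a threshold. In \cite{zogs}, the zero-leakage bounds are improved with the help of the linear-algebraic description of perfect privacy in \cite{rg}. The two-part codes in these works are randomized, and their randomness is not counted.

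Compression is combined with randomization to shorten keys in \cite{ryabko}. A distribution can be sampled exactly from fair bits if their number is unbounded \cite{ky}. Approximation with a uniform seed of size $M$ is studied in \cite{bg}, and the random bits needed for differential privacy are studied in \cite{gkkm}. In our problem, rounding the probabilities of a randomized code to multiples of $1/M$ leads to leakage $O(M^{-2})$, that is, to $\frac12\log\frac1\epsilon+O(1)$ key bits. We are not aware of an earlier improvement of this coefficient, or of a lower bound on the key that grows without limit as $\epsilon\to0$.

Here we find the optimal coefficient for almost every source on finite alphabets, with the length averaged over the key. Only $|\cX|-1$ linear combinations of the rounding errors of a codeword reveal anything about $X$. We therefore allow large errors and choose them so that these combinations nearly cancel. For positive sources with $|\cX|<|\cY|$, this divides the key length by $(|\cY|-1)/(|\cX|-1)$, and no code does better. For other supports, a short key forces the code to hide part of $Y$ along with $X$, and the coefficient can take several values as the target length varies.

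To this end we use the geometry of numbers. For positive sources, the exponent that appears is the classical one for generic linear forms \cite{casselsDA}. For general analytic families of matrices, almost sure exponents are described through a submodular function on rational subspaces in \cite{abrs,bds}. Our Lemma~\ref{lem:dio} is an explicit result of this kind for stochastic matrices with a given support. We prove it directly, with logarithmic error factors.

\section{System Model and Problem Formulation}
Let $k=|\cX|\ge2$ and $m=|\cY|\ge2$ be finite, and let $P_X$ and $P_Y$ be positive. Logarithms are binary. The encoder observes a RV $Z$ with support $\cZ$. The main case is $Z=Y$, as in the definition in \cite{zos}. We also treat $Z=(X,Y)$, as in the two-part code. Put
\begin{align*}
\delta=0\ \text{ if } Z=Y,\qquad \delta=1/m\ \text{ if } Z=(X,Y).
\end{align*}
Let $p_x=P_{Z|X=x}$, let $N(x)$ be its support, and let $N(A)=\bigcup_{x\in A}N(x)$. The matrix with rows $p_x$ is denoted by $T$. A statement holds for \emph{almost every source} if, for each fixed support of $P_{XY}$, it holds with probability one when the $p_x$ are independent and uniform on the simplices over the sets $N(x)$. The marginal $P_X$ is arbitrary.

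A \emph{table} is a map $\pi:\cZ\to\{0,1\}^*$ whose value determines $Y$. A \emph{randomized code} is a random table $\Pi$, independent of $(X,Y)$, such that all possible tables take values in one prefix-free set $\xi$. The codeword is $C=\Pi(Z)$. The \emph{leakage} of the code is $I(X;C)$ and its \emph{length} is $\EE\,\LL(C)$, where $\LL(c)$ is the number of bits of $c$. This covers every lossless code with a key and private randomness, since together they select a table.

A \emph{deterministic code} with key size $M$ has $\Pi=\pi_W$, where $W$ is uniform on $\{1,\dots,M\}$ and the tables $\pi_1,\dots,\pi_M$ need not be distinct. The design problem is to find
\begin{align}\label{eq:main}
M^*(\alpha,\epsilon)=\min\{M:\ \EE\,\LL(C)\le\alpha,\ I(X;C)\le\epsilon\},
\end{align}
where the minimum is over deterministic codes.

For a function $S$ of $(X,Y)$, let $\LL_0(S)$ be the infimum of the lengths of randomized codes with $I(S;C)=0$. Thus $\LL_0(X)$ is the best length under perfect privacy when key and randomness are free. If $Z$ determines $X$, it is at most \eqref{eq:twopart}. Let $\ell_m$ be the Huffman length of the uniform distribution on $m$ symbols. A one-time pad for $Y$ followed by this Huffman code is deterministic, and has key size $m$, length $\ell_m$ and zero leakage. The range of interest is therefore $\LL_0(X)<\alpha<\ell_m$.

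We describe a code by the vectors $v_c\in\mathbb{R}^{\cZ}$ with $v_c(z)=\PP(\Pi(z)=c)$. Since $(Tv_c)(x)=\PP(C=c|X=x)$, the leakage is zero exactly when every $Tv_c$ is constant. For a deterministic code, the \emph{count vectors} $n_c=Mv_c$ are integral.

\begin{remark}\label{rem:birk}
\normalfont
Let $Z=Y$ and let $\xi$ be finite and prefix-free. By Birkhoff's theorem, non-negative vectors with $\sum_c v_c=\one$ and $\sum_y v_c(y)\le1$ define a randomized code. If all $Mv_c$ are integral, K\"onig's edge-colouring theorem shows that they define a deterministic code with key size $M$.
\end{remark}
\begin{remark}
\normalfont
In \cite{zos}, the length constraint is imposed for each key. We average over the key because it now also does the work of the private randomness. Theorem~\ref{th:max} treats the constraint for each key. An encoder that uses at most $\rho$ private fair bits gives a deterministic code with key size $2^\rho M$, so our lower bounds on $\log M^*$ apply to $\log M+\rho$.
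\end{remark}

\section{Main Results}
In this section we relate \eqref{eq:main} to short integer vectors, find its asymptotic value, and then study special cases. Let $\osc(v)=\max v-\min v$. For $0<\epsilon<1$ define the seminorm
\begin{align*}
\|v\|_\epsilon=\max\{\osc(v),\ \osc(Tv)/\sqrt\epsilon\}.
\end{align*}
For $J\subseteq\cZ$, let $V_J$ be the space of vectors that are constant on $J$, so that $V_\emptyset=\mathbb{R}^{\cZ}$. The first lemma is used for the lower bounds.

\begin{lemma}\label{lem:conv}
For every source, the following hold.

(a) A deterministic code with key size $M$ and leakage at most $\epsilon$ has $\|n_c\|_\epsilon\le\kappa M$ for all $c$, where $\kappa=\sqrt{2/\min_xP_X(x)}$.

(b) Every sequence of codes of length at most $\alpha$ has a subsequence along which the vectors $v_c$ converge to those of a randomized code of length at most $\alpha$.

(c) A code in which every $v_c$ is constant has length at least $\ell_m$. If it is deterministic, then $M\ge m$.
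\end{lemma}
\begin{proof}
See Appendix~A.
\end{proof}

The next lemma turns short integer vectors into a code.

\begin{lemma}\label{lem:round}
Suppose that a randomized code has zero leakage, has length less than $\alpha-\delta$, and has $v_c\in V_J$ for all $c$. Then there is a constant $K$, independent of $\epsilon$ and $\mu$, with the following property. If $V_J$ is spanned by integer vectors with $\|v\|_\epsilon\le\mu$, where $\mu\ge1$, then $M^*(\alpha,\epsilon)\le K\mu$.
\end{lemma}
\begin{proof}
The proof uses rounding in a lattice basis, as in \cite{babai}, and is given in Appendix~A.
\end{proof}

Our first theorem shows that non-zero leakage is what allows a deterministic encoder to compress a generic source.

\begin{theorem}\label{th:zero}
(a) For almost every source, every deterministic code with zero leakage has $I(Y;C)=0$, key size at least $m$, and length at least $\ell_m$.

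(b) For every source and every $\alpha>\LL_0(X)+\delta$, we have $M^*(\alpha,\epsilon)=O(\epsilon^{-1/2})$.
\end{theorem}
\begin{proof}
Fix a non-constant integer vector $v$. If $v$ is constant on each $N(x)$, then $Tv$ is never constant. Otherwise some $p_x\cdot v$ has no atoms and is independent of the other entries of $Tv$, so $Tv$ is almost surely not constant. There are countably many $v$. Hence, almost surely, zero leakage forces every count vector to be constant, and Lemma~\ref{lem:conv}(c) gives (a). For (b), apply Lemma~\ref{lem:round} with $J=\emptyset$ and the unit vectors.
\end{proof}

To state the exact exponent, define for $A\subseteq\cX$
\begin{align*}
g(A)=(|A|-1)^+,\qquad h(A)=(|N(A)|-1)^+ .
\end{align*}
Start with $A_0=\emptyset$. As long as $A_{j-1}\ne\cX$, put
\begin{align}\label{eq:gamma}
\gamma_j=\min_{B\supsetneq A_{j-1},\,|B|\ge2}\ \frac{h(B)-h(A_{j-1})}{g(B)-g(A_{j-1})},
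\end{align}
and let $A_j$ be a minimizer of largest size. This is the usual construction of a principal partition \cite{fuji}. It ends with $A_r=\cX$ for some $r$. We have $\gamma_1<\dots<\gamma_r$, since otherwise some $A_{j+1}$ would be a better or larger choice at step $j$. Let $t_j=\max\{\gamma_j,1\}$. These numbers depend on the source only through its support.

\begin{lemma}\label{lem:dio}
For almost every source, every $1\le j\le r$ and all sufficiently small $\epsilon$, the following hold with $\Lambda=\log\frac1\epsilon$.

(a) Every integer vector with $\|v\|_\epsilon\le\epsilon^{-1/(2t_j)}\Lambda^{-(k+3)}$ belongs to $V_{N(A_j)}$.

(b) The space $V_{N(A_{j-1})}$ is spanned by integer vectors with $\|v\|_\epsilon\le\epsilon^{-1/(2t_j)}\Lambda^{k+3}$.
\end{lemma}
\begin{proof}
See Appendix~A.
\end{proof}

Define enlarged private data $S_j$ and lengths $L_j$ by
\begin{align*}
S_j=\begin{cases}(X,Y),&X\in A_j,\\ X,&X\notin A_j,\end{cases}\qquad L_j=\LL_0(S_j).
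\end{align*}
A code has $I(S_j;C)=0$ exactly when
\begin{align}\label{eq:Sj}
Tv_c\text{ is constant and }v_c\in V_{N(A_j)}\text{ for all }c.
\end{align}
With Lemma~\ref{lem:conv}(c), this gives $\LL_0(X)=L_0\le\dots\le L_r=\ell_m$. The next theorem is our main result.

\begin{theorem}\label{th:main}
For almost every source, every $1\le j\le r$ and every $\alpha$ with $L_{j-1}+\delta<\alpha<L_j$, we have
\begin{align}\label{eq:law}
\Big|\log M^*(\alpha,\epsilon)-\frac1{2t_j}\log\frac1\epsilon\Big|\le(k+4)\log\log\frac1\epsilon
\end{align}
for all sufficiently small $\epsilon$.
\end{theorem}
\begin{proof}
Take a source for which Lemma~\ref{lem:dio} holds. Some randomized code with $I(S_{j-1};C)=0$ has length less than $\alpha-\delta$. By \eqref{eq:Sj}, Lemma~\ref{lem:round} applies with $J=N(A_{j-1})$. Together with Lemma~\ref{lem:dio}(b), it gives $M^*\le K\epsilon^{-1/(2t_j)}\Lambda^{k+3}$, which proves the upper bound.

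For the lower bound, suppose that $M^*\le\epsilon^{-1/(2t_j)}\Lambda^{-(k+4)}$ along a sequence $\epsilon\to0$, and take optimal codes. By Lemma~\ref{lem:conv}(a) and Lemma~\ref{lem:dio}(a), their vectors $v_c$ eventually lie in $V_{N(A_j)}$, and $\osc(Tv_c)\le\kappa\sqrt\epsilon$. The limit code in Lemma~\ref{lem:conv}(b) then satisfies \eqref{eq:Sj} and has length at most $\alpha$. This contradicts $\alpha<L_j$.
\end{proof}

\begin{remark}
\normalfont
For $\alpha\ge\ell_m$ we have $M^*\le m$. For $\alpha<L_0$, Lemma~\ref{lem:conv} shows that no code exists when $\epsilon$ is small. Thus, for $Z=Y$ and almost every source, the only target lengths left undecided are $L_0,\dots,L_{r-1}$.
\end{remark}

\textbf{\emph{Positive sources: }}
When all entries of $P_{XY}$ are positive, the chain has a single step.

\begin{corollary}\label{cor:pos}
For almost every positive source and every $\alpha$ with $\LL_0(X)+\delta<\alpha<\ell_m$, we have, as $\epsilon\to0$,
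\begin{align*}
\log M^*(\alpha,\epsilon)=\beta\log\tfrac1\epsilon+O(\log\log\tfrac1\epsilon),
\end{align*}
where $\beta=\frac{k-1}{2(m-1)}$ if $Z=Y$ and $k<m$, and $\beta=\frac{k-1}{2(km-1)}$ if $Z=(X,Y)$.
\end{corollary}
\begin{proof}
For $j=1$, the ratio in \eqref{eq:gamma} is $\frac{m-1}{|B|-1}$ in the first case and $\frac{|B|m-1}{|B|-1}$ in the second. Both are smallest at $B=\cX$.
\end{proof}

Hence, for $Z=Y$, saving any fixed fraction of a bit over the one-time pad costs as much key, to first order, as coming arbitrarily close to the randomized optimum.

\begin{remark}
\normalfont
For $Z=(X,Y)$, the range in Corollary~\ref{cor:pos} is large whenever \eqref{eq:twopart} is far below $\log m$. For $Z=Y$, it is almost surely non-empty if $k<m$ and $m$ is not a power of two. Indeed, $\one$ and the $p_x$ are then linearly independent, so some $u$ has $\sum_yu(y)=0$ and $Tu=\one$. In the one-time-pad code, add a small positive multiple of $u$ to the vector of a short codeword and subtract it from that of a long one. By Remark~\ref{rem:birk}, this gives a shorter code with zero leakage.
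\end{remark}

\textbf{\emph{Special case: $X=f(Y)$: }}
Let $Z=Y$, and let the classes $f^{-1}(x)$ have sizes $m_1\le\dots\le m_k$. Then \eqref{eq:gamma} gives
\begin{align*}
\gamma_1=\min_{2\le i\le k}\frac{m_1+\dots+m_i-1}{i-1}.
\end{align*}
The later $\gamma_j$ are the distinct class sizes that exceed $\gamma_1$, and $A_j=\{x:m_x\le\gamma_j\}$. A short key thus forces the code to hide $Y$ completely on the small classes. The next example shows that several steps do occur.

\begin{example}
\normalfont
Let the class sizes be $1,2,4$, so that $\gamma_1=2$, $\gamma_2=4$ and $L_2=\ell_7=20/7$. Assume that each class contains a likely symbol, with conditional probability at least $0.95$.

Let $v(y)=0.95/(3p_{f(y)}(y))$ on the three likely symbols and $v=0$ elsewhere. Use three codewords of length $2$ with vector $v$ and eight of length $5$ with vector $(\one-3v)/8$. By Remark~\ref{rem:birk}, $L_0\le2.15$.

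Next, let $v$ equal $0.95/4$ on the first two classes, $0.95/(4p_3(y))$ on the likely symbol of the third, and $0$ elsewhere. Four codewords of lengths $2,2,2,3$ with vector $v$, and eight of length $6$ with vector $(\one-4v)/8$, give $L_1\le2.44$.

Finally, if $I(S_1;C)=0$, then $1\ge\sum_yv_c(y)\ge4P_C(c)$. There are at least seven codewords, so the four shortest have Kraft sum below one and total length at least $9$. Hence $L_1\ge2.25$.

For almost every such source, length $2.2$ therefore needs about $\frac14\log\frac1\epsilon$ key bits, length $2.5$ needs about $\frac18\log\frac1\epsilon$, and length $20/7$ needs at most $\log7$.
\end{example}

Next, we give an explicit family of codes, and show that exceptional sources exist.

\begin{example}
\normalfont
Let $Z=Y\in\{1,2,3\}$, $p_0=(1,0,0)$ and $p_1=(0,\theta,1-\theta)$ with $\frac12<\theta<1$. Then $\gamma_1=2$, $\ell_3=5/3$, and
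\begin{align*}
\osc(Tv)=|\theta s-s'|,\quad s=v(2)-v(3),\ s'=v(1)-v(3).
\end{align*}
The codewords $0,10,11$ with $v_0=(\theta,1,0)/(1+\theta)$ and $v_{10}=v_{11}=(\one-v_0)/2$ give $L_0\le2-\frac{\theta}{1+\theta}<\frac53$.

First let $\theta=(\sqrt5-1)/2$ and $P_X(0)=\theta^2$. With the Fibonacci numbers $F_i$, take $M=2F_{i+2}$ and
\begin{align*}
n_0=(2F_i,2F_{i+1},0),\quad n_{10}=n_{11}=(F_{i+1},F_i,F_{i+2}).
\end{align*}
Every key gives mean length $2-\theta^2$. Since $|\theta F_{i+1}-F_i|=\theta^{i+1}$, the leakage is $O(M^{-4})$. Conversely, $\theta$ is badly approximable, so $\osc(v)\osc(Tv)$ is bounded away from zero on non-constant integer vectors. Parts (a) and (c) of Lemma~\ref{lem:conv} now give $M^*(\alpha,\epsilon)=\Theta(\epsilon^{-1/4})$ for $2-\theta^2\le\alpha<5/3$.

Now let $\theta$ be a Liouville number and $L_0<\alpha<5/3$. Take fractions $a/q$ with $q\to\infty$ such that $\rho=|\theta-a/q|$ satisfies $\log(1/\rho)/\log q\to\infty$, and put $\sqrt\epsilon=\rho/q$. If $M\le1/(q^2\rho)$ and $q$ is large, every count vector has $|as/q-s'|\le M\rho+\kappa M\rho/q<1/q$. Thus $s'=as/q$, and then $\rho|s|\le\kappa M\rho/q$. So $\osc(v_c)=O(1/q)$. By Lemma~\ref{lem:conv}(b) and (c), this is possible at length $\alpha$ for only finitely many $q$. Hence $M^*=\epsilon^{-1/2+o(1)}$ along this sequence. The exponent in Theorem~\ref{th:zero}(b) is therefore the best that holds for all sources.
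\end{example}

\textbf{\emph{Length constraint for each key: }}
Let $M^*_{\max}(\alpha,\epsilon)$ be defined as in \eqref{eq:main}, but with the constraint $\EE\,\LL(\pi_w(Y))\le\alpha$ for all $w$, as in \cite{zos}.

\begin{theorem}\label{th:max}
Let $Z=Y$, $b=\lceil\log m\rceil$ and $\Delta=1+b^2\max_yP_Y(y)$. For every source,
\begin{align*}
M^*(\alpha,\epsilon)\le M^*_{\max}(\alpha,\epsilon)\le(2^b)!\,M^*(\alpha-\Delta,\epsilon).
\end{align*}
Consequently, for almost every source and $L_{j-1}+\Delta<\alpha<L_j$, we have, as $\epsilon\to0$,
\begin{align*}
\log M^*_{\max}(\alpha,\epsilon)=\tfrac1{2t_j}\log\tfrac1\epsilon+O(\log\log\tfrac1\epsilon).
\end{align*}
\end{theorem}
\begin{proof}
The proof balances the keys by exchanges along alternating paths and is given in Appendix~A.
\end{proof}

\begin{remark}
\normalfont
We have $\Delta\le2$ when no symbol has probability above $b^{-2}$. For $\alpha$ within $\Delta$ above $L_{j-1}$, the lower bound still holds, but we do not know whether it is tight.
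\end{remark}

\section*{Appendix A}
\textbf{\emph{Proof of Lemma~\ref{lem:conv}:}}
(a) The entries of $n_c$ lie in $[0,M]$. Since $P_X(x)D(P_{C|X=x}\|P_C)\le\epsilon$, Pinsker's inequality gives
\begin{align*}
|P_{C|X}(c|x)-P_C(c)|\le\sqrt{\epsilon/(2P_X(x))}.
\end{align*}
Hence $\osc(Tv_c)\le\kappa\sqrt\epsilon$. As $\kappa\ge1$, the claim follows.

(b) A code is a distribution on the countable set of tables. Only finitely many tables have $\EE\,\LL(\pi(Z))$ below a given bound, so the sequence is tight by Markov's inequality. A subsequence thus converges in total variation, and its vectors converge. Any two tables in the support of the limit occur together in some code of the sequence, so the limit is prefix-free. Its length is at most $\alpha$ by Fatou's lemma.

(c) For each $y$, choose $z_y\in\cZ$ at which $Y=y$. Each $\Pi(z_y)$ has the law of $C$, so
\begin{align*}
\EE\,\LL(C)=\EE\Big[\frac1m\sum_y\LL(\Pi(z_y))\Big]\ge\ell_m,
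\end{align*}
because the $m$ words $\Pi(z_y)$ are distinct and prefix-free. In a deterministic code, a codeword in use is produced from every $z_y$, and this takes $m$ different keys.

\textbf{\emph{Proof of Lemma~\ref{lem:round}:}}
We first modify the randomized code in three steps. Each step keeps the leakage zero and the vectors in $V_J$, and the final length is less than $\alpha$.

If $\xi$ is infinite, let $\xi'$ be the set of its words up to some large length, and let $c^*$ be a shortest word outside $\xi'$. Replace every word outside $\xi'$ by $c^*$ followed by a fresh one-time pad of $Y$, written with $\lceil\log m\rceil$ bits. The new words have vector $\frac1m\sum_{c\notin\xi'}v_c$. The length grows by at most $\lceil\log m\rceil\PP(C\notin\xi')$, which can be made arbitrarily small.

If $Z=(X,Y)$ and $|\xi|=m$, append a fair bit to the least likely word. This costs at most $\delta$. Now either $|\xi|>m$, or $|\xi|=m$ and $Z=Y$.

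Finally, with a small probability use a table chosen uniformly from all tables into $\xi$. By symmetry, this choice has vectors $\one/|\xi|$. Every table into $\xi$ now has a probability $q_\pi>0$, and every $v_c$ is positive. The implied constants below depend only on this code and the source.

Let $u_1,\dots,u_d$, with $d\le|\cZ|$, be integer vectors that span $V_J$ and have $\|u_i\|_\epsilon\le\mu$. Subtract integer multiples of $\one$ so that $\|u_i\|_\infty\le\mu$. Together with $\one$, they still span $V_J$. Let $M$ be the least multiple of $m$ above $K_0\mu$, where $K_0$ is a large constant. Fix $c_0\in\xi$.

\emph{Case $|\xi|>m$.} For $c\ne c_0$, write $Mv_c$ as a combination of $\one,u_1,\dots,u_d$, and round the coefficients to integers to obtain $n_c$. Put $n_{c_0}=M\one-\sum_{c\ne c_0}n_c$. Each error $e_c=n_c-Mv_c$ is a combination of these vectors with bounded coefficients, so
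\begin{align}\label{eq:err}
\|e_c\|_\infty=O(\mu),\qquad \osc(Te_c)=O(\mu\sqrt\epsilon).
\end{align}
To realize these counts, start with $M$ tables among which each $\pi$ occurs $Mq_\pi+O(1)$ times. Their counts can be changed into $(n_c)$ by $O(\mu)$ moves, each of which transfers one unit from some $c$ to some $c'$ at a single $z$. Since $|\xi|>m$, there are two tables that differ only at $z$, where they take the values $c$ and $c'$. Indeed, we can reserve both words for the value of $Y$ at $z$. A move replaces a copy of the first table by the second. For large $K_0$ there are enough copies for all moves.

\emph{Case $|\xi|=m$ and $Z=Y$.} All tables are bijections, so $\sum_yv_c(y)=1$. The integer vectors $mu_i-(\sum_yu_i(y))\one$ span the zero-sum part of $V_J$. For $c\ne c_0$, expand $Mv_c-(M/m)\one$ in these vectors, round the coefficients, and add $(M/m)\one$ to obtain $n_c$. Define $n_{c_0}$ as before. Then \eqref{eq:err} holds and all row and column sums equal $M$. The entries are non-negative for large $K_0$, so Remark~\ref{rem:birk} gives a deterministic code.

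In both cases, \eqref{eq:err} shows that the length and the probabilities $P_C(c)$ change by $O(1/K_0)$. So for large $K_0$ the length is at most $\alpha$ and $P_C$ is bounded below. Since $Tv_c$ is constant, $|P_{C|X}(c|x)-P_C(c)|=O(\sqrt\epsilon/K_0)$. Bounding divergence by the $\chi^2$-divergence gives $I(X;C)=O(\epsilon/K_0^2)$, which is at most $\epsilon$ for large $K_0$.

\textbf{\emph{Proof of Lemma~\ref{lem:dio}:}}
Write $t=t_j$, and let $f_\tau=\tau g-h$ for real $\tau$. We take $\epsilon=2^{-l}$ with $l$ a large integer, and put $Q=l^{k+2}$. We prove each statement with a constant multiple of $Q$ in place of $\Lambda^{k+3}$, outside an event of probability $O(l^k/Q)$. These probabilities are summable, so the Borel--Cantelli lemma applies. The remaining values of $\epsilon$ follow, because halving $\epsilon$ changes the seminorm by a factor of at most $\sqrt2$.

\emph{A property of the chain.} We claim that
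\begin{align}\label{eq:chain}
f_t(B)\le f_t(A_j)\quad\text{for all }B\subseteq A_j.
\end{align}
First, $f_t$ is supermodular. For intersecting sets this holds because $|N(\cdot)|$ is submodular. For disjoint non-empty sets, $f_t(B\cup B')\ge f_t(B)+f_t(B')+t-1$, and $t\ge1$.

Keeping $t$ fixed, we prove \eqref{eq:chain} for $A_i$ by induction on $i\le j$. The case $i=0$ is trivial. Let $B\subseteq A_i$ and $B'=B\cup A_{i-1}$. Supermodularity and the induction hypothesis give
\begin{align*}
f_t(B)\le f_t(B')+f_t(B\cap A_{i-1})-f_t(A_{i-1})\le f_t(B').
\end{align*}
By \eqref{eq:gamma}, $f_{\gamma_i}(B')\le f_{\gamma_i}(A_{i-1})=f_{\gamma_i}(A_i)$. Adding $(t-\gamma_i)g(B')\le(t-\gamma_i)g(A_i)$ completes the induction.

\emph{Part (a).} Put $A=A_j$, $a=|A|\ge2$, $H=\epsilon^{-1/(2t)}/Q$ and $\eta=H^{1-t}/Q$. Then $H\sqrt\epsilon\le\eta<1$. Call an integer vector $v$ on $N(A)$ \emph{bad} if it is not constant, $\osc(v)\le H$, and the numbers $p_x\cdot v$, $x\in A$, are within $\eta$ of each other. It suffices to bound the probability that a bad vector exists.

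Order $A$ as $x_1,\dots,x_a$ so that the oscillations $o_i$ of $v$ on $N(x_i)$ are non-decreasing. Let $i_0$ be the number of $i$ with $o_i=0$. For a bad vector, $i_0<a$. Otherwise the $p_x\cdot v$ would be integers within $\eta<1$ of each other, and $v$ would be constant. Let $s_i$ be the least power of two that is at least $\max\{o_i,1\}$, so $s_i\le2H$. Fix the order, $i_0$ and the $s_i$. There are $O(l^k)$ choices. Write $g_i,h_i$ for the values of $g,h$ on $\{x_1,\dots,x_i\}$, with $g_0=h_0=0$.

We may assume that $v$ vanishes at a fixed point of $N(x_1)$. A bad vector then has $|v|\le o_i+\eta+o_1\le3s_i$ on $N(x_i)$. So there are $O(\prod_is_i^{h_i-h_{i-1}})$ candidates.

If $o_i>0$, then $p_{x_i}\cdot v$ lies in a given interval of length $2\eta$ with probability $O(\eta/s_i)$. To see this, vary $p_{x_i}$ only at a maximum and a minimum of $v$ on $N(x_i)$, which changes $p_{x_i}\cdot v$ with slope $o_i$, and use Fubini's theorem. Condition on $p_{x_1}$ and apply this bound to the $\nu=g_a-g_{i_0}\ge1$ indices $i>\max\{i_0,1\}$. Note that $s_i=1$ for $i\le i_0$. With $\phi_i=h_i-g_i$ and $s_0=1$, the probability that some candidate is bad is at most a constant times
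\begin{align*}
\eta^{\nu}\prod_{i=1}^{a}s_i^{\phi_i-\phi_{i-1}}=\eta^{\nu}\prod_{i=i_0}^{a-1}\Big(\frac{s_{i+1}}{s_i}\Big)^{\phi_a-\phi_i}.
\end{align*}
By \eqref{eq:chain}, $\phi_a-\phi_i\le(t-1)(g_a-g_i)\le(t-1)\nu$ for $i\ge i_0$. The expression is thus at most $(\eta(2H)^{t-1})^{\nu}=O(1/Q)$. Summing over the $O(l^k)$ choices proves (a).

\emph{Part (b), reduction.} If $t=1$, vectors with entries $0$ and $1$ suffice. So let $t=\gamma_j>1$. Below we show that the whole space $\mathbb{R}^{\cZ}$ is spanned as claimed for every support that satisfies
\begin{align}\label{eq:hall}
f_t(B)\le0\quad\text{for all }B\subseteq\cX.
\end{align}
For $j=1$, condition \eqref{eq:hall} follows from \eqref{eq:gamma}.

For $j>1$, put $A=A_{j-1}$. Merge $N(A)$ into one symbol, and merge $A$ into one letter supported on that symbol. Vectors on the new alphabet correspond to vectors in $V_{N(A)}$ with the same seminorm. The other rows have independent Dirichlet laws, which are absolutely continuous, so almost sure statements apply to them. For non-empty $B\subseteq\cX\setminus A$, \eqref{eq:gamma} gives $|N(B)\setminus N(A)|\ge t|B|$. In the new support, $B$ together with the merged letter has $h\ge t|B|=tg$, and $B$ alone has $h\ge t|B|-1\ge tg$. Hence \eqref{eq:hall} holds there.

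\emph{Part (b), duality.} Assume \eqref{eq:hall}, and now put $H=Q\epsilon^{-1/(2t)}$. We use Mahler's transference theorem \cite[Ch.~VIII]{casselsGN}: for a full-rank lattice in a $d$-dimensional normed space, the last successive minimum times the first minimum of the dual lattice, in the dual norm, is at most $d!$. Apply it to the image of $\mathbb{Z}^{\cZ}$ in $\mathbb{R}^{\cZ}/\mathbb{R}\one$, with $d=|\cZ|-1$. If integer vectors with $\|v\|_\epsilon\le d!H$ do not span, there is a non-zero integer vector $\omega$ with zero sum such that $|\omega\cdot v|\le\|v\|_\epsilon/H$ for all $v$.

The map $v\mapsto(v,Tv/\sqrt\epsilon)$ is an isometry into the product of the two quotient spaces, normed by the larger of the two oscillations. Extend $\omega$ to the product by the Hahn--Banach theorem and evaluate the extension at unit vectors. This gives
\begin{align}\label{eq:dual}
\omega=e+\sum_xa_xp_x,\quad \|e\|_\infty\le\frac1H,\quad |a_x|\le\frac1{H\sqrt\epsilon}.
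\end{align}

\emph{Part (b), counting.} Write $p_x=q_x/\sigma_x$, where the $q_x(z)$, $z\in N(x)$, are independent standard exponential RVs, $q_x=0$ elsewhere, and $\sigma_x=\sum_zq_x(z)$. We work on the event that all these exponential RVs lie in $[1/R,R]$, and let constants depend on $R$. This suffices, since the union of these events over integers $R$ has probability one.

Let $u_x$ be an integer nearest to $Ha_x/\sigma_x$, and put $G_z=\sum_xu_xq_x(z)$. By \eqref{eq:dual},
\begin{align}\label{eq:G}
G_z=H\omega(z)+O(1),\qquad \sum_zG_z=O(1).
\end{align}
Order $\cX$ as $x_1,\dots,x_k$ so that $|u_{x_i}|$ is non-increasing. Let $s_i$ be the least power of two that is at least $\max\{|u_{x_i}|,1\}$, let $\tau_i=\min\{s_i,H\}$, and define $g_i,h_i$ as before. By \eqref{eq:dual}, $s_1=O(\epsilon^{-1/2})=O(H^t/Q)$. Since $\omega\ne0$, \eqref{eq:G} gives $H=O(s_1)$. Since $\sum_xu_x\sigma_x=\sum_zG_z=O(1)$, we also have $s_1=O(s_2)$, and so $H=O(\tau_2)$. Therefore
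\begin{align}\label{eq:s}
s_i=O(\tau_i^t)\ \text{ for all }i,\qquad s_2=O(\tau_2^t/Q).
\end{align}
There are $O(l^k)$ choices of the order and the $s_i$, and $O(\prod_is_i)$ vectors $u$ for each choice.

For fixed $u$, the $G_z$ are independent. Let $i$ be the first index with $z\in N(x_i)$. Then $G_z$ must be of size $O(s_i)$ and within $O(1)$ of a multiple of $H$. If $s_i>1$, its density is $O(1/s_i)$, so this has probability $O((1+s_i/H)/s_i)=O(1/\tau_i)$. The same bound is trivial if $s_i=1$. For one fixed $z_0\in N(x_1)$, we use instead the second condition in \eqref{eq:G}, which has probability $O(1/s_1)$ given the other $G_z$.

Put $\tau_{k+1}=1$. The total probability for one choice is at most a constant times
\begin{align*}
\prod_{i=1}^k\frac{s_i^{g_i-g_{i-1}}}{\tau_i^{h_i-h_{i-1}}}
&\stackrel{(a)}{=}O\Big(\frac1Q\prod_{i=1}^k\Big(\frac{\tau_i}{\tau_{i+1}}\Big)^{tg_i-h_i}\Big)\\
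&\stackrel{(b)}{=}O(1/Q).
\end{align*}
Step (a) uses \eqref{eq:s} and summation by parts. Step (b) uses \eqref{eq:hall} and $\tau_i\ge\tau_{i+1}$. Summing over the choices completes the proof.

\textbf{\emph{Proof of Theorem~\ref{th:max}:}}
The first inequality is immediate. For the second, take a deterministic code with key size $M$, length at most $\alpha-\Delta$ and leakage at most $\epsilon$. Form a new prefix-free set from the words $0c$, for $c\in\xi$ with $\LL(c)<b$, and all $2^b$ words of length $b+1$ that begin with $1$. Let $\nu_i\le2^b$ be its number of words of length $i$. Put
\begin{align*}
\lambda_w(y)=1+\min\{\LL(\pi_w(y)),b\}\in\{2,\dots,b+1\}.
\end{align*}
Each $\lambda_w$ takes each value $i$ at most $\nu_i$ times. Call a family $(\lambda_w)$ feasible if it has this property and gives each $\lambda_W(y)$ the same law as the original family. Choose a feasible family that minimizes $\sum_w\bar\lambda_w^2$, where $\bar\lambda_w=\EE\,\lambda_w(Y)$.

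Suppose that $\bar\lambda_w-\bar\lambda_{w'}>\Delta-1$. For each $y$ at which the two maps differ, draw an arc from $\lambda_w(y)$ to $\lambda_{w'}(y)$. The arcs decompose into simple cycles and simple paths, where each path starts at a value that $w$ uses more often than $w'$ and ends at a value that $w$ uses less often than $w'$. Exchanging $\lambda_w(y)$ and $\lambda_{w'}(y)$ along one piece therefore preserves feasibility.

Such an exchange moves an amount $\beta$ from $\bar\lambda_w$ to $\bar\lambda_{w'}$. A piece has at most $b$ arcs, so $\beta\le b^2\max_yP_Y(y)=\Delta-1$. The amounts of all pieces add up to $\bar\lambda_w-\bar\lambda_{w'}$, so some piece has $0<\beta<\bar\lambda_w-\bar\lambda_{w'}$. Exchanging along it lowers the sum of squares, which is a contradiction. The average of the $\bar\lambda_w$ is at most $\alpha-\Delta+1$, and hence $\bar\lambda_w\le\alpha$ for all $w$.

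For each $w$, choose a table into the new set with lengths $\lambda_w$. Use a second independent key, uniform on $(2^b)!$ values, to rotate the words of each length cyclically. Given its length, the new codeword is uniform and independent of $(X,Y)$. The leakage is thus $I(X;\lambda_W(Y))$, which equals $I(X;\min\{\LL(C),b\})\le\epsilon$ for the original codeword $C$. This proves the second inequality. The last claim follows from Theorem~\ref{th:main} applied at $\alpha$ and at $\alpha-\Delta$.

\end{document}
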